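# The Limits of Acceleration by Rescaled Block-Iterative Methods: Sharp Local Rates for Random Underdetermined Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—The rescaled block-iterative (RBI) versions of the EMML and SMART algorithms with $N$ subsets are expected to be about $N$ times faster than the simultaneous versions. We determine how much any rescaling of the equations can gain, near a positive solution of bounded contrast, for dense random nonnegative systems of $I$ equations in $J$ unknowns with $\log^2 I\ll J-I=O(I)$. The subsets are of equal size, chosen independently of the matrix, and visited cyclically. The best possible gain is of order $\min\{N,N_*\}$, where $N_*=J/(J-I)$. The gain of the RBI methods is of order $\min\{N,N_*^2/N\}$, so for $J=2I$ they are slower than the simultaneous methods by a factor of order $N$.**

**For a uniform solution we also find the exact asymptotic rates of the rescaled MART and of ART. They do not depend on $J$, and both methods fall behind SMART once $J-I\gg\sqrt I$. A separate bound, for systems of full row rank in which no equation carries more than half of the counts, covers every choice of subsets and every fixed ordering.**

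***Index Terms*—Block-iterative methods, EM algorithm, lower bounds, random matrices.**

## I. Introduction and Background

In [1], Byrne traces the speed of block-iterative reconstruction methods to a rescaling of the equations. Suppose that a consistent nonnegative system $y=Px$ is split into $N$ subsets, and let $m_n$ be the largest column sum within the $n$th subset. Dividing those equations by $m_n$ multiplies the guaranteed decrease in Kullback–Leibler (KL) distance by $1/m_n$. This factor is of order $N$ when the subsets are roughly balanced.

Applied to the expectation maximization maximum likelihood method (EMML) and the simultaneous multiplicative algebraic reconstruction technique (SMART), this gives RBI-EMML and RBI-SMART. The first agrees with the ordered subset method of [2] for balanced subsets. With one equation per subset, the second is the rescaled MART (RMART). Byrne reports that on random $20$ by $20$ systems the acceleration of RMART is comparable to that of the additive technique ART.

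A larger guaranteed decrease at each step need not mean fewer passes through the data. We therefore ask two questions. 1) How much can any rescaling of the equations gain? 2) Does the rescaling of [1] achieve that gain?

For the random underdetermined systems described in Section II, both answers depend on the single number $N_*=J/(J-I)$. 1) The best gain is of order $\min\{N,N_*\}$, even if each equation receives its own factor, chosen with knowledge of the matrix and the solution. 2) The rescaling of [1] is optimal, up to a constant, for $N\le N_*$. Beyond that point its gain decreases, and for $N\gg N_*^2$ it is worse than no rescaling at all.

Near a solution these algorithms reduce to relaxed Gauss–Seidel iterations, and the closest earlier work is in that setting. Sun and Ye [3] proved that cyclic coordinate descent in $I$ variables, and hence ART, can be slower than the simultaneous method by a factor of order $I$, in every fixed order. Their example has a Gram matrix with equal off-diagonal entries. It and its diagonal perturbations are studied further in [4], [5], and recent worst-case bounds for ART are in [6]. The observation that one dominant eigenvalue can slow a cyclic method comes from [3]–[5]. Sun and Ye also note that the cyclic method usually wins in simulations, and they ask for an analysis that explains this.

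We obtain both behaviors within one random model and locate the transition between them. The transition occurs where the nondominant eigenvalues are widely spread, whereas in the example of [3] they are all equal. General upper bounds of the kind proved by Oswald [7] and by Oswald and Zhou [8] are not sharp there. For ART they give $I^4/(J-I)^2$ passes, up to logarithms, while the true order is $I^2$.

Our results are local and concern the worst direction of error. They do not exclude fast progress in the early passes, and they do not cover square or overdetermined systems.

We state the results in Section II. Sections III and IV treat general matrices, and Sections V–VII treat random ones. The probabilistic estimates are proved in the Appendix.

## II. Overview: The Algorithms and the Results

### A. The Weighted Algorithms

Let $P\ge0$ be $I$ by $J$, of rank $I$, with column sums one. Let $\hat x>0$ have sum one, and put $y=P\hat x$. The rows are partitioned into subsets $S_1,\dots,S_N$, which are visited cyclically. As in [1], $\sum^n$ denotes summation over $i\in S_n$.

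Multiplying the $i$th equation by a weight $\omega_i>0$ gives the block-iterative SMART and EMML steps

$$x_j'=x_j\exp\Big[\sum\nolimits^n\omega_iP_{ij}\log\frac{y_i}{(Px)_i}\Big],\qquad x_j'=x_j\Big[1+\sum\nolimits^n\omega_iP_{ij}\Big(\frac{y_i}{(Px)_i}-1\Big)\Big].\tag{1}$$

We call the weights *admissible* if $\sum^n\omega_iP_{ij}\le1$ for all $n$ and $j$. This is the condition under which convergence is proved in [1].

The choice $N=1$, $\omega_i=1$ gives SMART and EMML. The RBI methods take $\omega_i=1/m_n$ on $S_n$, where $m_n=\max_j\sum^nP_{ij}$. The RMART is RBI-SMART with $N=I$.

### B. Counting Passes

Write $x_j=\hat x_j+\sqrt{\hat x_j}\,v_j$, so that $KL(\hat x,x)=\frac12\|v\|^2+O(\|v\|^3)$. Set

$$U_{ij}=P_{ij}\sqrt{\hat x_j/y_i},\qquad G=UU^T,\qquad \Omega=\operatorname{diag}(\omega_i).$$

Both steps in (1) have the linearization

$$v'=v-U_n^T\Omega_nU_nv,\tag{2}$$

where the subscript $n$ denotes restriction to the rows in $S_n$. The kernel of $U$ consists of displacements from one solution to another, and (2) leaves it fixed.

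Let $T$ be the linearization of a full pass, restricted to the row space of $U$. With $\rho$ denoting spectral radius, define

$$k_*=\min\{k:\|T^k\|\le\tfrac12\},\qquad \tau=\frac1{1-\rho(T)^2}.$$

Thus $k_*$ is the number of passes needed to halve every small error in the row space. The time constant $\tau$ measures the asymptotic rate. For the SMART-type methods, the starting vectors with $\log(x^0/\hat x)$ in the row space of $P$ lead to $\hat x$, and $\rho(T)$ is their worst root-convergence factor [9, Sec. 10.1].

Let $\lambda_1\ge\dots\ge\lambda_I>0$ be the eigenvalues of $G$. For EMML and SMART, $T$ is symmetric with eigenvalues $1-\lambda_i$, so $k_*$ is of order $1/\lambda_I$. The *gain* of a method is this simultaneous value of $k_*$ divided by its own.

### C. Random Systems

Fix $\Gamma\ge3$ and a probability law on $[0,1]$ that is symmetric about $1/2$ and has $1$ in its support. Let $\sigma^2$ be its variance. The uniform law and the fair coin are examples. We make the following assumptions.

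1. $P$ is obtained by normalizing the columns of a matrix $L$ whose entries are independent and have this law.
2. The excess $d=J-I$ satisfies $d/\log^2I\to\infty$ and $d\le\Gamma I$.
3. The vector $\hat x$ is nonrandom, and $\max_j\hat x_j\le\Gamma\min_j\hat x_j$.
4. The subsets and their order are nonrandom, and each subset has $I/N$ rows.

The quantities $J$, $N$ and $\hat x$ may vary with $I$. Statements about random systems hold with probability tending to one as $I\to\infty$. We write $a\lesssim b$ if $a$ is at most $b$ times a constant depending only on $\Gamma$ and the law. We write $a\asymp b$ if also $b\lesssim a$, and $a\sim b$ if $a/b\to1$.

### D. The Results

**Theorem 1:** For random systems, EMML and SMART have $k_*\asymp I^3/d^2$. The following hold simultaneously for all admissible weights.

(a) If $\omega\le\omega_i\le\Gamma\omega$ for all $i$, then

$$k_*\asymp\tau\asymp\frac{I^3}{\omega d^2}+\omega I.\tag{3}$$

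In particular, RBI-EMML and RBI-SMART have gain $\asymp\min\{N,N_*^2/N\}$, where $N_*=J/d$.

(b) Whatever the weights, the gain is $\lesssim\min\{N,N_*\}$. The constant weight $\frac13\min\{N,N_*\}$ is admissible and attains this order.

The first term in (3) is the acceleration suggested by [1]. The second is a cost of sweeping in a fixed order, and it grows with the rescaling. Taking $\omega=1$ confirms, for this model, the observation in [1] that subsets without rescaling bring essentially no acceleration.

**Theorem 2:** For random systems with $\hat x$ uniform,

$$\tau_{\rm RMART}\sim\frac{I^2}{16\pi^2\sigma^2(3-4\sigma^2)},\qquad \tau_{\rm ART}\sim\frac{I^2}{16\pi^2\sigma^2(1+4\sigma^2)}.\tag{4}$$

For entries uniform on $[0,1]$, these are $9I^2/(32\pi^2)$ and $9I^2/(16\pi^2)$. So RMART is indeed about as fast as ART. But neither rate improves as unknowns are added, while that of SMART does. Both methods are faster than SMART for $\log^2I\ll d\ll\sqrt I$ and slower for $d\gg\sqrt I$.

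Herman and Meyer [10] stress the value of a well-designed ordering. The next result allows the subsets and their order to depend on $P$.

**Theorem 3:** Let $P$ and $\hat x$ be as in Section II-A, with every $y_i\le1/2$. For every partition, every fixed order and all admissible weights,

$$k_*\ge\frac1{48\lambda_2}.$$

Hence the gain is at most $96\lambda_2/\lambda_I$.

For random systems with $d\asymp I$, Lemma 2 below gives $\lambda_2\asymp\lambda_I$. In that case no choice of subsets, fixed order and admissible weights gains more than a constant factor.

## III. One Pass Through the Data

Let $q=(\sqrt{y_i})$. Then $\|q\|=1$ and $Gq=q$. For admissible weights, Cauchy's inequality gives

$$\sum\nolimits^n\omega_i(Uv)_i^2\le\sum_j\sum\nolimits^n\omega_iP_{ij}v_j^2\le\|v\|^2.$$

Therefore the block-diagonal part $G_0$ of $G$ satisfies

$$G_0\preceq\Omega^{-1},\tag{5}$$

where $\preceq$ is the semidefinite order. The case $N=1$, $\omega_i=1$ shows that $\lambda_1=1$.

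Write $G=qq^T+R$, so that $R\succeq0$ and $\|R\|=\lambda_2$. Let $\Pi$ be the orthogonal projection onto $q^\perp$. Functions of $R$, such as $R^{-1}$ and $(R+\theta)^{-1}$, are taken on $q^\perp$ and extended by zero. Since $G\succeq qq^T$, (5) implies

$$\sum\nolimits^n\omega_iy_i\le1.\tag{6}$$

For a symmetric matrix $B$, let $B_<$ be its strictly lower block-triangular part, and put $\operatorname{sk}(B)=B_<-B_<^T$. Split the list of subsets in half. The part of $\operatorname{sk}(B)$ joining the two halves has norm at most $\|B\|$. Repeating within each half, as in [7], gives

$$\|\operatorname{sk}(B)\|\le\lceil\log_2N\rceil\,\|B\|.\tag{7}$$

By (2), a full pass sends $v$ to $v-U^Tw$, where $(\Omega^{-1}+G_<)w=Uv$. Define

$$E=2\Omega^{-1}-G_0,\qquad W=\operatorname{sk}(G),\qquad K=G^{-1/2}(E+W)G^{-1/2}.$$

Let $K_E$ and $K_W$ be the symmetric and skew-symmetric parts of $K$, which come from $E$ and $W$ respectively. By (5),

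$$\Omega^{-1}\preceq E\preceq2\Omega^{-1}.\tag{8}$$

We have $2(\Omega^{-1}+G_<)=G+E+W$. Identify $\mathbb R^I$ with the row space of $U$ through the isometry $U^TG^{-1/2}$. This gives the classical Cayley form of a relaxation sweep,

$$T=\mathrm{Id}-2(\mathrm{Id}+K)^{-1}.$$

Each eigenvalue $\kappa$ of $K$ has positive real part and corresponds to the eigenvalue $(\kappa-1)/(\kappa+1)$ of $T$. Hence

$$\tau=\max_\kappa\varphi(\kappa),\qquad \varphi(\kappa)=\frac{|1+\kappa|^2}{4\operatorname{Re}\kappa}.\tag{9}$$

**Lemma 1:** We have $\tau\le\frac43k_*$ and

$$4k_*\ge\max\{1,\|K_E\|,\|K_W\|\}.\tag{10}$$

Also, $k_*\le5\bar\tau$, where

$$\bar\tau=\max_{0\ne w\in\mathbb C^I}\frac{|w^*(G+E+W)w|^2}{4\,(w^*Gw)(w^*Ew)}.\tag{11}$$

*Proof:* The first assertion follows from $\frac34\le1-\rho^{2k_*}\le k_*(1-\rho^2)$.

Each step (2) is a contraction, by (5). Therefore

$$\tfrac12\|\mathrm{Id}+K\|=\|(\mathrm{Id}-T)^{-1}\|\le\sum_{k\ge0}\|T^k\|\le2k_*.$$

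Taking symmetric and skew-symmetric parts gives (10).

Finally, $\bar\tau$ is the maximum of $\varphi$ on the numerical range of $K$. The Crouzeix–Palencia theorem [11] states that $\|\psi(K)\|\le(1+\sqrt2)\max|\psi|$, where the maximum is over that range and $\psi$ is analytic near it. Taking $\psi(\kappa)=((\kappa-1)/(\kappa+1))^k$ gives $\|T^k\|\le(1+\sqrt2)(1-1/\bar\tau)^{k/2}$. This is at most $1/2$ for $k\ge4\bar\tau$, and $\bar\tau\ge1$. ∎

## IV. A Bound for Every Ordering

We prove Theorem 3. For unit vectors $a,b\perp q$ and any matrix $B$,

$$\|G^{-1/2}BG^{-1/2}\|\ge|a^TBb|/\lambda_2.\tag{12}$$

Call $\sum^ny_i$ the mass of $S_n$. The masses sum to one.

### A. Some Subset Has Mass at Least 1/6

By (6), some row $i$ has $\omega_i\le6$. Let $a$ be the normalized projection of the $i$th coordinate vector onto $q^\perp$. Then $a_i^2=1-y_i\ge1/2$, so $a^TEa\ge1/12$ by (8). Now (10) and (12) give $4k_*\ge1/(12\lambda_2)$.

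### B. Every Subset Has Mass Below 1/6

Cut the list of subsets where the cumulative mass is within $1/12$ of $1/3$, and again where it is within $1/12$ of $2/3$. The three groups have masses $p_1,p_3\in[1/4,5/12]$ and $p_2=1-p_1-p_3$. The product $p_1p_2p_3$ is log-concave in $(p_1,p_3)$, and checking the four corners gives $p_1p_2p_3\ge1/36$.

Let $Q$ have as its columns the normalized restrictions of $q$ to the three groups. Put $\bar q=Q^Tq=(\sqrt{p_1},\sqrt{p_2},\sqrt{p_3})^T$. Then

$$Q^TWQ=\operatorname{sk}(\bar q\bar q^T)+\operatorname{sk}(Q^TRQ),$$

where sk now refers to blocks of size one. If $a,b$ is an orthonormal basis of $\bar q^\perp$ and $B$ is skew-symmetric and $3$ by $3$, then

$$|a^TBb|=|B_{32}\bar q_1-B_{31}\bar q_2+B_{21}\bar q_3|.$$

For $B=\operatorname{sk}(\bar q\bar q^T)$ this equals $\sqrt{p_1p_2p_3}\ge1/6$. For $B=\operatorname{sk}(Q^TRQ)$ it is at most $\lambda_2$, since the off-diagonal entries of $Q^TRQ$ are at most $\lambda_2/2$ in modulus.

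Applying (12) to $Qa$ and $Qb$ gives $\|K_W\|\ge1/(6\lambda_2)-1$. By (10), $4k_*\ge\frac12(1+\|K_W\|)\ge1/(12\lambda_2)$.

The simultaneous methods have $k_*\le\lceil(\log2)/\lambda_I\rceil\le2/\lambda_I$, which gives the bound on the gain. ∎

## V. The Structure of a Random System

We assume from now on that the system is random. Put

$$\Lambda=1/\lambda_I,\qquad h_p=I^{-1}\operatorname{tr}R^{-p}\quad(p=1,2).$$

Lemmas 2 and 3 are proved in the Appendix.

**Lemma 2:** The matrix $P$ has rank $I$, and the following hold.

(a) Uniformly in $i$, we have $y_i\sim1/I$, $\max_jP_{ij}\sim2/I$ and $G_{ii}\sim(1+4\sigma^2)/I$.

(b) We have $\lambda_2\lesssim1/I$, and $I^{-1}\operatorname{tr}(R+\theta)^{-1}\lesssim\sqrt{I/\theta}$ for all $\theta>0$.

(c) We have $\Lambda\asymp I^3/d^2$, $h_1\asymp I^2/d$ and $h_2\asymp I^5/d^3$. If $\hat x$ is uniform, then $h_1^3/h_2\sim I/(4\sigma^2)$.

(d) Every principal submatrix of $G^{-1}$ with at least $I/2$ rows has norm $\gtrsim\Lambda$.

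Let $V=\operatorname{sk}(qq^T)$. Its Frobenius norm $\|V\|_F$ is at most one. By (7) and Lemma 2(b),

$$W=V+\operatorname{sk}(R),\qquad\|\operatorname{sk}(R)\|\lesssim(\log I)/I.\tag{13}$$

We describe $V$ in a Fourier basis. Let $\iota=\sqrt{-1}$. For $0\le k<N$, let $u_k$ have the entry $I^{-1/2}e^{2\pi\iota kn/N}$ at each row of $S_n$. These vectors are an orthonormal basis of the vectors that are constant on subsets. The matrix $V_0=\operatorname{sk}(u_0u_0^T)$ vanishes on their orthogonal complement. Summing a geometric series gives, for $1\le k<N$,

$$V_0u_k=-\iota c_ku_k+(\text{a multiple of }u_0),\qquad c_k=N^{-1}\cot(\pi k/N).$$

Let $D=\operatorname{diag}(\sqrt{Iy_i})$. Then $q=Du_0$ and $V=DV_0D$, and $D$ maps $q^\perp$ into $u_0^\perp$.

Let $F$ have the rows $\sqrt{|c_k|}\,u_k^*D\Pi$, $1\le k<N$. Put $C=\operatorname{diag}(|c_k|)$, and choose a diagonal unitary $\Theta$ with $\Theta C=\operatorname{diag}(-\iota c_k)$. Then

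$$\Pi V\Pi=F^*\Theta F.\tag{14}$$

Since $|c_k|\le1/(\pi\min\{k,N-k\})$, we have $\|C\|_F\lesssim1$ and $\operatorname{tr}C\lesssim\log I$.

**Lemma 3:** For $p=1,2$,

$$\|FR^{-p}F^*-h_pC\|_F=o(h_p).\tag{15}$$

Moreover, uniformly in $\theta\ge\lambda_I$ and in $f$,

$$f^*F(R+\theta)^{-1}F^*f\lesssim\sqrt{I/\theta}\,\big(f^*Cf+o(1)\|f\|^2\big).\tag{16}$$

We draw two consequences. The first limits the effect of the sweep on directions in which $G$ is small.

**Lemma 4:** Let $w$ be a unit vector, $g=w^*Gw$ and $f=Fw$. If $w\perp q$, then

$$\|f\|^4\lesssim\sqrt{Ig}\,\big(f^*Cf+o(1)\|f\|^2\big).\tag{17}$$

For every unit $w$, we have $|w^*Ww|\lesssim\sqrt{Ig}$.

*Proof:* For $w\perp q$, Cauchy's inequality gives

$$\|f\|^4=|w^*F^*f|^2\le\big(w^*(R+g)w\big)\big(f^*F(R+g)^{-1}F^*f\big).$$

The first factor is $2g$, so (16) gives (17). In particular $\|Fw\|^2\lesssim\sqrt{Ig}$. Applying this to the normalization of $\Pi w$ extends it to all unit $w$.

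By (13), (14) and $q^TVq=0$,

$$|w^*Ww|\lesssim\|Fw\|^2+|q^Tw|+(\log I)/I.$$

Here $|q^Tw|\le\sqrt g$, and $(\log I)/I\lesssim d/I\lesssim\sqrt{I\lambda_I}\le\sqrt{Ig}$. ∎

**Lemma 5:** We have $\|K_W\|_F\lesssim h_1$. If $N\ge3$, then $c_1>0.19$ and $\|K_W\|\sim c_1h_1$. If in addition $\|K_E\|\le h_1/50$, then $K$ has an eigenvalue within $\|K_E\|+o(h_1)$ of $-\iota c_1h_1$.

*Proof:* Use $G^{-1/2}=qq^T+R^{-1/2}$ together with (13) and (14). The terms of $G^{-1/2}VG^{-1/2}$ involving $q$ have Frobenius norm at most $2\sqrt\Lambda=o(h_1)$. The contribution of $\operatorname{sk}(R)$ has Frobenius norm at most

$$\|\operatorname{sk}(R)\|\,\|G^{-1}\|_F\lesssim\frac{\log I}I\sqrt{Ih_2}\asymp h_1\frac{\log I}{\sqrt d}=o(h_1).$$

The remaining term is $R^{-1/2}F^*\Theta FR^{-1/2}$. Put $M=FR^{-1}F^*$. By polar decomposition, this term equals $QM^{1/2}\Theta M^{1/2}Q^*$ for an isometry $Q$. Its Frobenius norm is at most $\|M\|_F\lesssim h_1$.

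For positive semidefinite matrices, $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$. Hence (15) gives

$$\|K_W-h_1K_0\|=o(h_1),\qquad K_0=Q\operatorname{diag}(-\iota c_k)Q^*.$$

Let $N\ge3$. Then $c_1\ge1/(3\sqrt3)>0.19$, and $K_0$ is normal with norm $c_1$. Since $c_k\le c_1/2$ for $k\ge2$, the eigenvalue $-\iota c_1$ is at distance at least $c_1/2$ from the others.

Write $K/h_1=K_0+\Delta$. For $0\le t\le1$, the eigenvalues of $K_0+t\Delta$ lie in the discs of radius $\|\Delta\|$ about those of $K_0$. Since $\|\Delta\|\le\|K_E\|/h_1+o(1)<c_1/4$, the disc about $-\iota c_1$ is disjoint from the others. By continuity in $t$, it contains an eigenvalue of $K/h_1$. ∎

## VI. Block-Iterative EMML and SMART

We prove Theorem 1. The statement about the simultaneous methods follows from Lemma 2(c). The events in Lemmas 2 and 3 do not involve the weights, so the estimates below hold for all admissible weights at once.

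### A. The Upper Bound

Assume that $\omega\le\omega_i\le\Gamma\omega$. Let $w$ be a unit vector and $g=w^*Gw\in[\lambda_I,1]$. By (8) and Lemma 4,

$$w^*Ew\asymp1/\omega,\qquad |w^*(G+E+W)w|\lesssim1/\omega+\sqrt{Ig}.$$

The quotient in (11) is therefore $\lesssim1/(\omega g)+\omega I$. Lemma 1 gives $\tau\lesssim k_*\lesssim\Lambda/\omega+\omega I$.

### B. The Lower Bound

For the same weights, (8) gives

$$G^{-1}/(\Gamma\omega)\preceq K_E\preceq2G^{-1}/\omega.\tag{18}$$

By (6), $\omega\le(1+o(1))N$. Also $I/d\ge1/\Gamma$ and $\Lambda/h_1\asymp I/d$. We can therefore fix a constant $a$ such that $\omega\ge aI/d$ implies both $N\ge3$ and $\|K_E\|\le h_1/50$.

Suppose that $\omega\ge aI/d$. Lemma 5 supplies an eigenvalue with $|\kappa|\gtrsim h_1$, and $\operatorname{Re}\kappa\le2\Lambda/\omega$ by (18). By (9),

$$\tau\gtrsim\omega h_1^2/\Lambda\asymp\omega I.$$

In this range $\omega I\gtrsim\Lambda/\omega$, so (3) holds.

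Suppose instead that $\omega<aI/d$. By (18), $\|K_E\|_F^2\gtrsim Ih_2/\omega^2\gtrsim d\,h_1^2$, while $\|K_W\|_F^2\lesssim h_1^2$. Summing over the eigenvalues of $K$, we get

$$\sum(\operatorname{Re}\kappa)^2\ge\operatorname{tr}K^2=\|K_E\|_F^2-\|K_W\|_F^2\gtrsim\frac{Ih_2}{\omega^2},\qquad\sum\operatorname{Re}\kappa=\operatorname{tr}K_E\lesssim\frac{Ih_1}\omega.$$

All the real parts are positive, so some eigenvalue has $\operatorname{Re}\kappa\gtrsim h_2/(\omega h_1)\asymp\Lambda/\omega$. Since $\varphi(\kappa)\ge\frac14\operatorname{Re}\kappa$, we obtain $\tau\gtrsim\Lambda/\omega\gtrsim\omega I$. This completes the proof of (3).

For the RBI weights, Lemma 2(a) gives

$$\frac{1-o(1)}N\le\sum\nolimits^ny_i\le m_n\le\frac{2+o(1)}N.\tag{19}$$

Thus (3) applies with $\omega\asymp N$. The gain is $\asymp(1/N+Nd^2/I^2)^{-1}\asymp\min\{N,N_*^2/N\}$.

### C. Arbitrary Weights

Summing (6) over the subsets gives $\sum_i\omega_iy_i\le N$. Hence at least half of the rows have $\omega_i\le3N$. By (8) and Lemma 2(d), $\|K_E\|\gtrsim\Lambda/N$.

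If $N\ge3$, Lemma 5 gives $\|K_W\|\gtrsim h_1\asymp\Lambda/N_*$. If $N\le2$, then $\Lambda/N\gtrsim\Lambda/N_*$ already. In either case (10) yields

$$k_*\gtrsim\Lambda/\min\{N,N_*\}.$$

The constant weight $\omega=\frac13\min\{N,N_*\}$ is admissible by (19). For this weight $\omega I\lesssim\Lambda/\omega$, so (3) shows that it attains the bound. ∎

## VII. The RMART Compared to ART

We prove Theorem 2. Here $N=I$ and $\hat x$ is uniform. The ART step is exactly (2) with $\omega_i=1/G_{ii}$. These weights satisfy (5), which is the only property of the weights used in (8), (9) and Lemma 5.

For both methods $E$ is diagonal. By Lemma 2(a), $E_{ii}\sim\varepsilon$ uniformly in $i$, where

$$\varepsilon=(3-4\sigma^2)/I\ \text{ for RMART},\qquad \varepsilon=(1+4\sigma^2)/I\ \text{ for ART}.$$

In view of Lemma 2(c), it suffices to prove

$$\tau\sim\frac{h_1^3}{4\pi^2\varepsilon h_2}.\tag{20}$$

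### A. The Extreme Eigenvalues

For an eigenvalue $\kappa$ of $K$, choose a unit vector $w$ with

$$(E+W)w=\kappa Gw,\tag{21}$$

and put $g=w^*Gw$. Then $\operatorname{Re}\kappa=w^*Ew/g$, so

$$\varphi(\kappa)\sim|1+\kappa|^2g/(4\varepsilon).\tag{22}$$

Now $\|K_E\|\lesssim\Lambda/I=o(h_1)$ and $c_1\to1/\pi$. By Lemma 5, every eigenvalue has $|\kappa|\le(1+o(1))h_1/\pi$, and some eigenvalue $\kappa_1$ has $|\kappa_1|\sim h_1/\pi$. Since $g\ge\lambda_I$, (22) gives $\varphi(\kappa_1)\gtrsim I^2$.

Let $\kappa$ be either $\kappa_1$ or an eigenvalue maximizing $\varphi$. In both cases $|1+\kappa|^2g\gtrsim I$. We shall show that this forces

$$g\sim h_1/h_2.\tag{23}$$

Then (22) gives the lower bound in (20) when applied to $\kappa_1$, and the upper bound when applied to the maximizer.

### B. The Slow Eigenvectors

Since $g\le1$, we have $|\kappa|\to\infty$, and so $|\kappa|^2g\gtrsim I$. Multiplying (21) by $q^T$ gives $|\kappa\,q^Tw|\le\|E+W\|\le2$. Hence $|q^Tw|^2\lesssim g/I$. It follows that $g\sim w^*Rw\lesssim1/I$ and $|q^Tw|\lesssim1/I$.

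Put $z=\Pi w/\|\Pi w\|$ and $f=Fz$, so that $z^*Rz\sim g$. Projecting (21) onto $q^\perp$ and using (13) and (14), we obtain

$$\kappa Rz=F^*\Theta f+r,\qquad r\perp q,\quad\|r\|\lesssim(\log I)/I.\tag{24}$$

Taking the inner product with $z$ gives $|\kappa|\,z^*Rz\le\|f\|^2+\|r\|$. The left side is $\gtrsim\sqrt{Ig}\gtrsim d/I$, which dominates $\|r\|$. Thus $\|f\|^2\gtrsim\sqrt{Ig}$. Inserting this in (17), applied to $z$, shows that

$$s:=f^*Cf\gtrsim\|f\|^2\gtrsim d/I.$$

Because $\Theta$ commutes with $C$, (15) now gives

$$\|R^{-p/2}F^*\Theta f\|^2\sim h_ps\gtrsim\Lambda^pd^2/I^2,\qquad p=1,2.$$

By comparison, $\|R^{-p/2}r\|^2\lesssim\Lambda^p(\log I)^2/I^2$ is negligible. Applying $R^{-1/2}$ and $R^{-1}$ to (24) and taking norms, we find

$$|\kappa|^2g\sim h_1s,\qquad|\kappa|^2\sim h_2s.$$

Dividing gives (23). ∎

## VIII. Conclusions

For the random systems studied here, the local acceleration available from rescaling the equations is of order $\min\{N,J/(J-I)\}$. The RBI methods attain it up to about $J/(J-I)$ subsets. With more subsets they should be underrelaxed, so that the weights remain of that order. The RMART and ART are faster than SMART only when the system is nearly square. Scanner matrices have much more structure than our model, and the corresponding limit for them remains to be found.

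## Appendix

We use two results of Rudelson and Vershynin. In both, the random entries are independent, identically distributed, bounded, centered and of variance one. The positive constants $c,c'$ depend only on their law.

First [12], an $n$ by $J$ matrix with $n\le J$ has norm $O(\sqrt J)$ with probability tending to one, and its least singular value satisfies

$$\Pr\{s_n\le t(\sqrt J-\sqrt{n-1})\}\le(c't)^{J-n+1}+e^{-cJ}.\tag{A1}$$

Second [13], for a fixed matrix $B$ and a random vector $\xi$,

$$\Pr\{|\,\|B\xi\|-\|B\|_F|>t\|B\|\}\le2e^{-ct^2}.\tag{A2}$$

### A. Proof of Lemma 2

*1) The Normalization:* By Hoeffding's inequality and a union bound,

$$\sum_iL_{ij}\sim I/2,\qquad\sum_jL_{ij}\hat x_j\sim1/2,\qquad\sum_jL_{ij}^2\hat x_j\sim1/4+\sigma^2,$$

uniformly in the free index. Since $1$ is in the support of the law, $\max_jL_{ij}\to1$ uniformly in $i$. This proves (a).

It also shows that $U=2(IJ)^{-1/2}D^{-1}LD'$, where $D'$ is diagonal with entries $\sim\sqrt{J\hat x_j}$. Writing $s_i$ for singular values in decreasing order, we get

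$$\lambda_i\asymp4s_i(L)^2/(IJ),\tag{A3}$$

uniformly in $i$. If $\hat x$ is uniform, this holds with $\sim$.

*2) The Centered Matrix:* Let $X=L-\frac12\mathbf 1\mathbf 1^T$ and $A=XX^T$. Apply (A1), with $c't=1/2$, to the first $I-k$ rows of $X/\sigma$. Interlacing and a union bound give

$$s_{I-k}(X)^2\gtrsim(d+k)^2/I,\qquad0\le k<I.\tag{A4}$$

In particular, $\|A^{-1}\|\lesssim I/d^2$.

Let $\xi$ be the $i$th row of $X$, let $X_i$ consist of the other rows, and put $A_i=X_iX_i^T$. Let $\delta_i$ be the distance from $\xi$ to the row space of $X_i$. Block inversion gives

$$(A^{-1})_{ii}=\delta_i^{-2},\qquad(A^{-2})_{ii}=\delta_i^{-4}\big(1+\|A_i^{-1}X_i\xi\|^2\big).$$

The first formula underlies the negative second moment identity of [14].

Condition on $X_i$, which has full rank when (A4) holds, and use (A2) with $t$ a large multiple of $\sqrt{\log I}$. Simultaneously for all $i$,

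$$\delta_i^2\sim\sigma^2d,\qquad\|A_i^{-1}X_i\xi\|=\sigma\sqrt{\operatorname{tr}A_i^{-1}}+O\Big(\sqrt{\|A_i^{-1}\|\log I}\Big).$$

By interlacing, both $\|A_i^{-1}\|$ and $|\operatorname{tr}A^{-1}-\operatorname{tr}A_i^{-1}|$ are at most $\|A^{-1}\|$. Hence, uniformly in $i$,

$$\operatorname{tr}A^{-1}\sim\frac I{\sigma^2d},\qquad(A^{-2})_{ii}\sim\frac{1+I/d}{\sigma^4d^2}=\frac J{\sigma^4d^3}.\tag{A5}$$

*3) Restoring the Mean:* For any $w$, the vector $z=L^Tw$ has the form $X^Tw+t\mathbf 1$ for a scalar $t$. Let $\Pi_X$ project onto the kernel of $X$, which has dimension $d$. Then $|t|\,\|\Pi_X\mathbf 1\|\le\|z\|$ and $w=A^{-1}X(z-t\mathbf 1)$. Therefore

$$\|w\|\le\Big(\|A^{-1}\|^{1/2}+\frac{\|A^{-1}X\mathbf 1\|}{\|\Pi_X\mathbf 1\|}\Big)\|z\|.$$

Changing the signs of columns preserves both $A$ and the law of $X$. In estimating the fraction, we may thus replace $\mathbf 1$ by an independent vector of random signs. By (A2) and (A5), the numerator is $\lesssim\sqrt{I/d}$ and the denominator is $\sim\sqrt d$. Hence $s_I(L)\gtrsim d/\sqrt I$, and $P$ has rank $I$.

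Since $L-X$ has rank one, $s_{i+1}(X)\le s_i(L)\le s_{i-1}(X)$ whenever the indices are defined. Thus $s_2(L)\lesssim\sqrt I$, and (A4) holds for $L$ as well. Moreover,

$$\sum_{i\ge2}s_i(L)^{-2p}=\operatorname{tr}A^{-p}+O\big((I/d^2)^p\big)\sim\operatorname{tr}A^{-p},\qquad p=1,2.$$

By (A3), $\lambda_2\lesssim1/I$ and $\lambda_{I-k}\gtrsim(d+k)^2/I^3$. So

$$\operatorname{tr}(R+\theta)^{-1}\lesssim\int_0^\infty\frac{dt}{t^2/I^3+\theta}\lesssim\frac{I^{3/2}}{\sqrt\theta},$$

which proves (b). By (A3) and (A5),

$$h_1\asymp\frac{IJ}{4\sigma^2d},\qquad h_2\asymp\frac{I^2J^3}{16\sigma^4d^3},$$

with $\sim$ for uniform $\hat x$. Together with $h_2/h_1\le\Lambda\lesssim I^3/d^2$, this proves (c).

*4) Principal Submatrices:* Let $Z$ be the coordinate projection onto any set of at least $I/2$ rows. Let $\mu$ be the third largest eigenvalue of $Y=A^{-1/2}ZA^{-1/2}$. Since $\|Y\|\le\|A^{-1}\|$, (A5) gives

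$$I^2/d^3\lesssim\operatorname{tr}(ZA^{-2})=\operatorname{tr}(A^{-1}Y)\le\mu\operatorname{tr}A^{-1}+2\|A^{-1}\|^2.$$

The last term is $O(I^2/d^4)$, so $\mu\gtrsim I/d^2$.

The matrices $Y$ and $ZA^{-1}Z$ have the same eigenvalues. Also, $LL^T-A$ has rank at most two, and hence so does $(LL^T)^{-1}-A^{-1}$. It follows that $\|Z(LL^T)^{-1}Z\|\ge\mu$. By part 1), $G^{-1}$ dominates a constant multiple of $I^2D(LL^T)^{-1}D$. This proves (d). ∎

### B. Proof of Lemma 3

The law of $L$ and the conclusions of Lemma 2 are invariant under permutations of the rows. We may therefore fix $L$ satisfying those conclusions and permute its rows uniformly at random. Expectations below refer to this permutation.

*1) A Second Moment:* Let $H$ be real and symmetric, with zero trace and zero row sums. Let $H^\pi$ result from permuting its rows and columns by the same random permutation. If all entries of $u$ and $v$ have modulus $I^{-1/2}$, then

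$$\mathbb E|u^*H^\pi v|^2\le24\|H\|_F^2/I^2.\tag{A6}$$

To see this, put $\alpha=\sum_aH_{aa}^2$ and $\beta=\sum_{a\ne b}H_{ab}^2$. With all sums over distinct indices, the hypotheses give

$$\sum H_{aa}H_{bb}=-\alpha,\qquad\sum H_{ab}H_{ac}=\alpha-\beta,\qquad\sum H_{ab}H_{ce}=2\beta-4\alpha.$$

Split $u^*H^\pi v$ into its diagonal and off-diagonal parts, and expand the second moment of each. Each pattern of coincidences among the indices contributes at most $I^{-2}$ times the modulus of the corresponding sum. The diagonal part contributes at most $2\alpha/I^2$. The off-diagonal part contributes at most

$$\big(2\beta+4|\alpha-\beta|+|2\beta-4\alpha|\big)/I^2\le10(\alpha+\beta)/I^2.$$

Adding these bounds and doubling gives (A6).

*2) Functions of R:* Let $B\succeq0$ be a function of $R$. Permuting the rows of $L$ permutes the rows and columns of $DBD$. Also $DBDu_0=DBq=0$. Put

$$b=\frac{\operatorname{tr}(DBD)}{I-1}\sim\frac{\operatorname{tr}B}I,\qquad H=DBD-b\,(\mathrm{Id}-u_0u_0^T).$$

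Then $H$ satisfies the hypotheses of (A6), and $\|H\|_F\lesssim\|B\|_F$. The $(k,l)$ entry of $FBF^*-bC$ is $\sqrt{|c_kc_l|}\,u_k^*Hu_l$. Consequently,

$$\mathbb E\|FBF^*-bC\|_F^2\lesssim(\log I)^2\|B\|_F^2/I^2.\tag{A7}$$

For $B=R^{-p}$, we have $\|B\|_F^2\le\Lambda^pIh_p$ and $h_p\asymp\Lambda^pd/I$. The right side of (A7) is then $\lesssim h_p^2(\log I)^2/d=o(h_p^2)$. Markov's inequality gives (15).

For $B=(R+\theta)^{-1}$ with $\theta=2^l\lambda_I$, $l=0,1,\dots$, Lemma 2(b) gives

$$b\lesssim\sqrt{I/\theta},\qquad\|B\|_F^2\le\theta^{-1}\operatorname{tr}B\lesssim(I/\theta)^{3/2}.$$

The right side of (A7), divided by $I/\theta$, is then $\lesssim2^{-l/2}(\log I)^2/d$. The sum over $l$ tends to zero, so Markov's inequality gives (16) for all these $\theta$ at once. Since $(R+\theta)^{-1}$ decreases in $\theta$, (16) follows for every $\theta\ge\lambda_I$. ∎
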